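\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Ton}{T_{\mathrm{on}}}

\title{Storing stimulus velocity with waves in a tuned neural field with slow synaptic depression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A traveling wave can represent an object that has passed out of view only if it keeps the object's speed. Stable waves in neural field models typically return instead to one of a discrete set of natural speeds. We prove that a single homogeneous, excitatory neural field with synaptic depression can hold a continuum of speeds. We work on the line, with a Heaviside firing rate, threshold $1/2$, and sufficiently slow depression. Adding a weak, precisely tuned tail to the exponential weight kernel then produces a traveling pulse at every speed in an interval, whose endpoints may have any prescribed ratio. At distances comparable to the pulse width, the tail is close to an inverse square root. Away from its endpoints, this family of pulses is locally exponentially stable under the full nonlinear dynamics, so it stores both position and velocity. Weak, spatially Lipschitz inputs act on a pulse as a force. Arbitrarily weak flashes of a suitably sized light--dark edge therefore entrain a nearby pulse of nearly matched speed anywhere inside the interval, and can carry it slowly across the interval. When the flashes stop, the pulse continues indefinitely at nearly the last stimulus speed.
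\end{abstract}

\noindent\textbf{Keywords:} visual object motion, neural field, traveling waves, synaptic depression, continuous attractor

\section{Introduction}

Moving objects are often visible only in glimpses. To follow one, an observer must extrapolate its position between sightings, and this requires a memory of its velocity. Waves of cortical activity are an appealing substrate for such extrapolation, since they continue to move without input \citep{MULLER2018}. They have also been recorded in primary visual cortex during apparent motion, in which separate flashes are seen as one moving object \citep{CHEMLA2019}.

\citet{SHAW2023} developed this idea in a neural field with synaptic depression, reading the leading edge of a traveling pulse as the represented position of the object. Their formal asymptotics and simulations show that flashes of amplitude $\ep$ entrain the pulse when their effective speed exceeds its natural speed by at most $O(\ep)$. Between flashes, and after the last one, the pulse reverts to the natural speed. The network thus remembers where the object was, but extrapolates at a speed set by its own parameters.

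This limitation is common to the standard theory. Scalar excitatory fields have a unique bistable front speed \citep{ERMENTROUT1993}. With slow negative feedback, the known constructions give a fast pulse and sometimes a slow one \citep{PINTO2001,KILPATRICK2010,FAYE2013,HASTINGS2017,DYSON2025}. Stimuli can displace such waves \citep{KILPATRICK2012}, or hold them at another speed for as long as the stimulus lasts \citep{FOLIAS2005,ERMENTROUT2010,FUNG2012}. Models that represent velocity usually supply it through asymmetric connections \citep{ZHANG1996} or through a second dimension of velocity-tuned cells \citep{SI2014}. The closest results we know are those of \citet{PARKS2026} and \citet{REICH2026}. They show, by reduction, linear analysis and simulation, that delayed coupling on a ring lets a stimulus select among several persistent speeds. Those speeds form a discrete set.

Here, we ask whether a wave can itself store a continuously variable velocity. We show that it can, in the equations of \citet{SHAW2023}, without delays, asymmetry or additional populations. We take the threshold to be $1/2$ and depression to be sufficiently slow, and we add a small tuned tail to the exponential kernel. The resulting network has a pulse at every speed in an interval, and the ratio of the fastest to the slowest speed can be prescribed (Theorem~\ref{thm:exist}). Small perturbations of a pulse with interior speed converge to another member of the family, and weak Lipschitz inputs change its speed according to a Newtonian law with a controlled error (Theorem~\ref{thm:response}). Finally, arbitrarily weak flashes of a suitable light--dark edge keep a pulse entrained for all time, provided it starts near the object in position and speed and the object accelerates slowly (Theorem~\ref{thm:flash}). The pulse retains the acquired speed when the object disappears. To our knowledge, a stable continuum of pulse speeds has not previously been obtained in a neural field of this kind.

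The mechanism is a feedback loop between speed and width. Depression makes faster pulses wider, and long-range excitation makes wider pulses faster. An inverse square root tail balances these effects at all speeds in the interval, to leading order. The use of tuned positive feedback to create a line of neutral states goes back to models of neural integrators \citep{SEUNG1996}, and \citet{CARROLL2014} used it to store the amplitude of a stationary bump. Pulses are also known to acquire inertia at small speeds near a drift bifurcation \citep{EI2002}. Our task is to make the balance exact over a whole interval of nonzero speeds, and then to control the nonlinear dynamics near the resulting family.

\section{Neural field model with synaptic depression}\label{sec:model}

The model couples activity $u$ to synaptic efficacy $q$ \citep{TSODYKS1998,KILPATRICK2010,SHAW2023}:
\begin{equation}\label{original}
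u_t=-u+w*\big(qH(u-\theta)\big)+I,\qquad \tau_q q_t=1-q-\beta qH(u-\theta),\qquad x\in\RR .
\end{equation}
Here $H$ is the Heaviside function and $I$ is the stimulus. We fix any depression strength $\beta>0$ and take
\[
\theta=\tfrac12,\qquad \delta=(\beta/\tau_q)^{1/4},\qquad w(x)=\tfrac12e^{-|x|}+\delta^3b(\delta^2x).
\]
Slow depression means that $\delta$ is small. The tail profile $b$ will have height and support bounded independently of $\delta$, so the added connections have total weight $O(\delta)$.

From now on we use $\delta^2x$ and $\delta^3t$ as space and time, keeping the names $x$, $t$ and $w$. A speed $c$ in these units is a speed $\delta c$ in Eq.~\eqref{original}. With $\ell=\delta^2$ and $\kappa=\delta^3$, the model becomes
\begin{equation}\label{model}
\kappa u_t=-u+w*(qh)+I,\qquad q_t=\delta\Big[\frac{1-q}{\beta}-qh\Big],\qquad h=H(u-\tfrac12),
\end{equation}
where $w=w_s+\delta b$ and $w_s(x)=e^{-|x|/\ell}/(2\ell)$. Setting $\gamma=1/(1+\beta)$, we define for $s\ge0$
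\[
k(s)=\kappa^{-1}e^{-s/\kappa},\qquad g(s)=\gamma+(1-\gamma)e^{-\delta s/(1-\gamma)} .
\]
The first function is the membrane filter. The second is the efficacy of a point that began with full resources and has been active for a time $s$. On bounded intervals, $g(s)=1-\delta s+O(\delta^2)$.

Write $\|f\|_{\Lip}=\|f\|_\infty+\|f'\|_\infty$. We assume that $\|u(\cdot,0)\|_{\Lip}$ and $\sup_t\|I(\cdot,t)\|_{\Lip}$ are finite, that $I$ is measurable, and that $0\le q(\cdot,0)\le1$. A \emph{solution} satisfies Eq.~\eqref{model} in time-integrated form (for almost every $x$, in the case of $q$), with $h$ allowed any value in $[0,1]$ where $u=1/2$.

Solutions exist for all $t\ge0$. Indeed, if $H$ is replaced by smooth approximations, the activities $u_n$ are uniformly Lipschitz in $(x,t)$, and a subsequence converges locally uniformly. Along a further subsequence, $q_n$ and $q_nh_n$ have weak-$*$ limits $q$ and $qh$ with $h$ of the required form. Since $w'\in L^1$, every solution is continuous in time in the norm $\|u\|_{\Lip}+\|q\|_\infty$. Our results apply to every solution, so we do not need uniqueness.

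\section{Traveling Wave Solutions}\label{sec:waves}

Let $I=0$, and consider a wave that enters resting tissue at speed $c>0$, with active region $(-\Delta,0)$ in the moving frame. Each point is active for a time $D=\Delta/c$. Integrating Eq.~\eqref{model} gives the activity profile
\begin{equation}\label{profile}
U(x)=\int_0^\infty e^{-r}\int_0^\Delta w(x+y+\kappa cr)\,g(y/c)\,dy\,dr .
\end{equation}
The efficacy profile $Q$ solves a linear equation once the active region is given. Fronts correspond to $\Delta=\infty$.

\subsection{Fronts}

We first show that no choice of kernel allows advancing fronts to store a continuum of speeds. The same holds for pulses whose two edges are too far apart to communicate.

\begin{proposition}
For any integrable kernel $w$ and any threshold $\theta>0$, consider the speeds of advancing fronts, together with those of pulses for which $w$ vanishes on $(\Delta,\infty)$. These speeds have no accumulation point in $(0,\infty)$.
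\end{proposition}

\begin{proof}
In both cases, $U(0)=\theta$ reads $\theta=\int_0^\infty w(y)G(y/c)\,dy$, where $G(s)=\int_0^sk(s-r)g(r)\,dr$. The function $G$ is entire, is bounded on the sector $|\arg s|\le\pi/4$, and vanishes at $0$. The integral is therefore analytic in $c>0$ and tends to $0$ as $c\to\infty$. Hence it equals $\theta$ only at isolated points.
\end{proof}

\subsection{Pulses}

A pulse must satisfy $U(0)=U(-\Delta)=1/2$. The contributions of $w_s$ to these two values are, respectively,
\begin{subequations}\label{short}
\begin{align}
\frac1{2(1+\delta c)}\int_0^{\Delta/\ell}e^{-y}g\Big(\frac{\ell y}c\Big)dy&=\frac12-\frac{\delta c}2+O(\delta^2),\\
\int_0^{\Delta/\ell}\Big[\frac{e^{-y}}{2(1-\delta c)}-\frac{\delta c\,e^{-y/(\delta c)}}{1-\delta^2c^2}\Big]g\Big(\frac{\Delta-\ell y}c\Big)dy&=\frac12+\frac{\delta(c-D)}2+O(\delta^2).
\end{align}
\end{subequations}
The expansions hold with all derivatives for $(\Delta,c)$ in a compact subset of $(0,\infty)^2$. An even tail that is bounded in $C^1$ adds $\delta\int_0^\Delta b+O(\delta^2)$ to each value. The threshold conditions thus imply
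\[
c=2\int_0^\Delta b(y)\,dy+O(\delta),\qquad \Delta=2c^2+O(\delta).
\]
These are the two halves of the feedback loop. They can hold over an interval of speeds only if $\int_0^xb=\sqrt{x/8}+O(\delta)$ over the corresponding widths, so in this scaling the inverse square root law is forced. A residual error, however small, could leave only isolated speeds. We now show that the error can be removed entirely.

\begin{theorem}\label{thm:exist}
Fix $\beta>0$ and an interval $\mc C=[c_-,c_+]\subset(0,\infty)$. For all sufficiently small $\delta$, there is an even, nonnegative $b\in C^2(\RR)$, nonincreasing on $[0,\infty)$, such that Eq.~\eqref{model} with $I=0$ has a traveling pulse $(U_c,Q_c)(x-ct)$ for every $c\in\mc C$. The active region of this pulse is $(-\Delta(c),0)$, and $U_c$ meets the threshold only at its two endpoints, transversally. The support and $C^2$ norm of $b$ are bounded independently of $\delta$, and
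\[
\Delta(c)=2c^2+O(\delta)\ \text{ in }C^4(\mc C),\qquad b(x)=(32x)^{-1/2}+O(\delta)\ \text{ on }[c_-^2,3c_+^2].
\]
\end{theorem}

\begin{proof}
We label pulses by their width, and solve simultaneously for the kernel and for the speed as a function of width.

\emph{Step 1: the unknowns.} Let $\Lambda=[c_-^2,3c_+^2]$ and $\Lambda'=[c_-^2/2,4c_+^2]$. Fix a smooth odd function $\bar c$ that is concave and nondecreasing on $[0,\infty)$, constant for large $x$, and equal to $\sqrt{x/2}$ on $\Lambda'$. We seek
\[
b=(\bar c/2+P)',\qquad P=V-\kappa(\bar cV)',\qquad c=\bar c(\Delta)+e(\Delta),
\]
where $V\in C^4(\RR)$ is odd and supported in $\Lambda'\cup(-\Lambda')$, and $e\in C^4(\Lambda)$. Define
\[
\Phi(V,e)=\delta^{-1}\big(U(0)-\tfrac12,\ U(-\Delta)-\tfrac12\big),
\]
regarded as a pair of functions of $\Delta\in\Lambda$.

The form of $P$ compensates for the smoothing by the membrane filter. Set
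\[
S_c^\pm f(x)=\int_0^\infty e^{-r}f(x\pm\kappa cr)\,dr=\int_0^\infty c^{-1}e^{-r/c}f(x\pm\kappa r)\,dr .
\]
Integration by parts gives
\begin{equation}\label{SP}
S_c^\pm P=S_c^\pm V\mp c^{-1}\big[S_c^\pm(\bar cV)-\bar cV\big].
\end{equation}
In the second expression for $S_c^\pm$, derivatives in $c$ fall only on the weight. Thus, for $c$ in a compact subset of $(0,\infty)$, the derivatives $\partial_x^j\partial_c^iS_c^\pm P$ with $j\le4$ are continuous and bounded by $C_i\|V\|_{C^4}$, uniformly in $\delta$.

\emph{Step 2: expansion of $\Phi$.} Integrate by parts in $y$ in Eq.~\eqref{profile}, and use the oddness of $P$. The contributions of $P'$ to the two components of $\Phi$ are
\begin{gather*}
g(D)S_c^+P(\Delta)-S_c^+P(0)-D\int_0^1S_c^+P(\Delta s)\,g'(Ds)\,ds,\\
S_c^-P(\Delta)+g(D)S_c^+P(0)-D\int_0^1S_c^+P(\Delta s-\Delta)\,g'(Ds)\,ds .
\end{gather*}
Here $g'=O(\delta)$, and $S_c^+P(0)$ is exponentially small because $V$ vanishes near $0$. Together with Eq.~\eqref{short}, this yields
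\[
\Phi=\Big(\frac{\bar c(\Delta)-c}2+S_c^+P(\Delta),\ \ \frac{\bar c(\Delta)+c}2-\frac{\Delta}{2c}+S_c^-P(\Delta)\Big)+O(\delta).
\]
The remainder is affine in $V$, and its derivatives $\partial_\Delta^j\partial_c^i$ with $j\le4$ are continuous and bounded by $C_i\delta(1+\|V\|_{C^4})$. Since $C^4(\Lambda)$ is a Banach algebra, $\Phi$ is a $C^2$ map into $C^4(\Lambda)^2$ on a fixed ball about the origin, with second derivative bounded uniformly in $\delta$. Since $\Delta=2\bar c(\Delta)^2$, we also have $\Phi(0,0)=O(\delta)$.

Write $Sf(x)=S^-_{\bar c(x)}f(x)$. We have $\bar c(x\pm\kappa r)-\bar c(x)=O(\kappa r)$ with all $x$-derivatives. At $c=\bar c(x)$, Eq.~\eqref{SP} therefore reduces to $S_c^+P=V$ and $S_c^-P=2SV-V$, up to errors $O(\kappa)\|V\|_{C^4}$ in $C^4(\Lambda)$. Up to an operator of norm $O(\delta)$, it follows that
\begin{equation}\label{DPhi}
\Phi'(0,0)(V,e)=\big(V-\tfrac12e,\ \ 2SV-V+\tfrac32e\big).
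\end{equation}

\emph{Step 3: solving $\Phi=0$.} The right side of Eq.~\eqref{DPhi} equals $(f_1,f_2)$ when
\[
e=2(V-f_1),\qquad (1+S)V=f:=(3f_1+f_2)/2\quad\text{on }\Lambda .
\]
For constant $c$, we have $S_c^-S_{c/2}^-=2S_c^--S_{c/2}^-$, and hence $(1+S_c^-)(1-\frac12S_{c/2}^-)=1$. Extend $f$ to $C^4(\RR)$ by a fixed bounded linear operator, and let $\vartheta$ be a smooth cutoff supported in $\Lambda'$ and equal to $1$ near $\Lambda$. Define
\[
V(x)=\vartheta(x)\big[f(x)-\tfrac12S^-_{\bar c(x)/2}f(x)\big]\qquad(x>0),
\]
and extend $V$ oddly. In the integral for $SV(x)$, replacing $\vartheta(x-\kappa r)$ and $\bar c(x-\kappa r)$ by their values at $x$ costs $O(\kappa)\|f\|_{C^4}$ in $C^4(\Lambda)$. Thus $(1+S)V=f$ up to an error of that size.

We have constructed a uniformly bounded linear map $\mc T:(f_1,f_2)\mapsto(V,e)$ with $\Phi'(0,0)\mc T=\mathrm{Id}+O(\delta)$. The map $\mathbf f\mapsto\mathbf f-\Phi(\mc T\mathbf f)$ is then a contraction of a ball of radius $O(\delta)$ in $C^4(\Lambda)^2$. Its fixed point gives $\Phi(V,e)=0$ with $V,e=O(\delta)$ in $C^4$.

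Consequently, $\Delta\mapsto\bar c(\Delta)+e(\Delta)$ is invertible, its range contains $\mc C$, and its inverse has the stated expansion. Also $b=\bar c'/2+O(\delta)$ in $C^2$. On $[0,\infty)$ the correction is supported in $\Lambda'$, where $\bar c'>0$ and $\bar c''<0$. Hence $b$ has all the stated properties.

\emph{Step 4: self-consistency.} Uniformly in $x$, Eq.~\eqref{profile} gives
\[
U(x)=\int_0^\Delta w_s(x+y)\,dy+O(\delta),\qquad \ell U'(x)=\tfrac12\big(e^{-|x+\Delta|/\ell}-e^{-|x|/\ell}\big)+O(\delta).
\]
By the second formula, $U'>0$ within distance $\ell$ of $-\Delta$, and $U'<0$ within distance $\ell$ of $0$. By the first, $U-1/2$ is bounded away from zero elsewhere, and there it is positive inside $(-\Delta,0)$ and negative outside. The active region is therefore exactly $(-\Delta,0)$.
\end{proof}

\section{Wave Response Function}\label{sec:response}

For an isolated stable wave, a weak input determines the rate of change of position \citep{KILPATRICK2012,SHAW2023}. For the family in Theorem~\ref{thm:exist}, it also determines the rate of change of speed. The input acts through its filtered value
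\[
J(x,t)=\int_0^tk(t-s)I(x,s)\,ds .
\]
We measure the distance from a solution to the pulse with leading edge $\xi$ and speed $c$ by
\[
\operatorname{dist}_t(\xi,c)=\|u(\cdot,t)-U_c(\cdot-\xi)\|_{\Lip}+\|q(\cdot,t)-Q_c(\cdot-\xi)\|_\infty .
\]

\begin{theorem}\label{thm:response}
Take the kernel of Theorem~\ref{thm:exist} with $\delta$ sufficiently small, and a compact interval $\mc C_0$ in the interior of $\mc C$. There are constants $\alpha,C,\ep_0>0$ and row vectors $\nu,\mu\in C^2(\mc C;\RR^2)$, all depending on $\delta$, with the following property. Suppose that $c_0\in\mc C_0$, $d_0:=\operatorname{dist}_0(\xi_0,c_0)\le\ep_0$, and $\sup_t\|I(\cdot,t)\|_{\Lip}\le\ep_0$. Put
\[
m(t)=d_0e^{-\alpha t}+\sup_{0\le s\le t}e^{-\alpha(t-s)}\|I(\cdot,s)\|_{\Lip}.
\]
Then for every solution there are $C^1$ functions $\xi(t)$ and $c(t)$ with $|\xi(0)-\xi_0|+|c(0)-c_0|\le Cd_0$ such that, for as long as $c(t)$ stays in the interior of $\mc C$, we have $\operatorname{dist}_t(\xi(t),c(t))\le Cm(t)$ and
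\begin{subequations}\label{newton}
\begin{align}
\xi'&=c+\mu_1(c)J(\xi,t)+\mu_2(c)J(\xi-\Delta(c),t)+O(m^2+d_0e^{-\alpha t}),\\
c'&=\nu_1(c)J(\xi,t)+\nu_2(c)J(\xi-\Delta(c),t)+O(m^2+d_0e^{-\alpha t}).
\end{align}
\end{subequations}
As $\delta\to0$, uniformly on $\mc C$,
\begin{equation}\label{coeffs}
\delta\nu(c)\to\frac1c\Big(1,\frac13\Big),\qquad \delta\mu(c)\to\Big(\frac{14}9,\frac2{27}\Big).
\end{equation}
If $I=0$, there are $\xi_\infty$ and $c_\infty$ within $Cd_0$ of $\xi_0$ and $c_0$ such that $\operatorname{dist}_t(\xi_\infty+c_\infty t,c_\infty)\le Cd_0e^{-\alpha t}$ for all $t\ge0$.
\end{theorem}

The estimates remain valid while the speed changes by an amount of order one. For example, a small uniform input $\pm\ep$, applied for a suitable time of order $1/\ep$, changes any speed in $\mc C_0$ to within $O(\ep)$ of any other, and the change is permanent.

The proof occupies the rest of this section. We use the interface description of Heaviside fields \citep{AMARI1977,COOMBES2012} and an Evans function \citep{COOMBES2004}. We then modulate both position and speed, as is done for solitary waves of dispersive equations \citep{PEGO1994}. Fix
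\[
\sigma_0=1/(2c_+),\qquad 0<2\sigma<\min(\sigma_0,\delta/\beta),\qquad \alpha=\sigma/2,
\]
and take $\delta$ small enough that $\kappa\sigma_0<1/2$. Constants are uniform in $c\in\mc C$. They may depend on $\delta$, except in the proof of Lemma~\ref{lem:evans}.

\subsection{General Framework}

Suppose that at all past times the active region is an interval $(Y(t),X(t))$, whose endpoints increase continuously and strictly from $-\infty$. Let $q^0$ be the efficacy produced by this activity from full resources. At an active point,
\[
q^0(y,t)=1+\int_0^\infty g'(r)\,1_{\{y<X(t-r)\}}\,dr .
\]
Write $Z=(X,Y)^T$, and let $Z_t(s)=Z(t-s)$, $s\ge0$, denote its history. The recurrent part of the activity, $\int_0^\infty k(s)\,w*(q^0h)(x,t-s)\,ds$, equals $\mc U[Z_t](x)$, where for a history $\mathsf Z=(\mathsf X,\mathsf Y)^T$ we set
\[
\mc U[\mathsf Z](x)=\int_0^\infty k(s)\bigg[\int_{\mathsf Y(s)}^{\mathsf X(s)}w(x-y)\,dy+\int_0^\infty g'(r)1_{\{\mathsf X(s+r)>\mathsf Y(s)\}}\int_{\mathsf Y(s)}^{\mathsf X(s+r)}w(x-y)\,dy\,dr\bigg]ds .
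\]
The threshold conditions involve
\[
\mc G(\mathsf Z)=\big(\mc U[\mathsf Z](\mathsf X(0))-\tfrac12,\ \ \mc U[\mathsf Z](\mathsf Y(0))-\tfrac12\big)^T .
\]
We give continuous histories the norm $\|z\|=\sup_{s\ge0}e^{-\sigma s}|z(s)|$. The pulses have histories $\Pi(\xi,c)(s)=(\xi-cs,\ \xi-\Delta(c)-cs)^T$, and $\mc G(\Pi(\xi,c))=0$.

To describe the linearization, let $a=k+k*(g'1_{[0,D]})$, with convolution in time, and set
\[
K(s)=\begin{pmatrix}w(cs)a(s)&-g(D)w(cs+\Delta)k(s)\\ w(cs-\Delta)a(s)&-g(D)w(cs)k(s)\end{pmatrix},\qquad A=-\begin{pmatrix}U_c'(0)&0\\0&U_c'(-\Delta)\end{pmatrix}.
\]
Define $L_cz=Az(0)-\int_0^\infty K(s)z(s)\,ds$. The matrix $A$ is invertible by transversality.

\begin{lemma}\label{lem:taylor}
If $\mathsf Z=\Pi(\xi,c)+z$, then
\[
\|\mc U[\mathsf Z]-U_c(\cdot-\xi)\|_{\Lip}\le C\|z\|,\qquad |\mc G(\mathsf Z)+L_cz|\le C\|z\|^2 .
\]
If $\mathsf Z=Z_t$ as above, then also $\|q^0(\cdot,t)-Q_c(\cdot-\xi)\|_\infty\le C\|z\|$.
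\end{lemma}

\begin{proof}
Since $w$ is bounded and Lipschitz, the function $1_{\{y_2>y_1\}}\int_{y_1}^{y_2}w(x-y)\,dy$ and its $x$-derivative are Lipschitz in $(y_1,y_2)$. This gives the first bound.

For the second, first replace the indicator in $\mc U$ by its value $1_{\{r<D\}}$ on the pulse. Taylor expansion in the limits of integration and in the evaluation point gives the linear term $-L_cz$. The remainder is $O(\|z\|^2)$, because $k$ and $g'$ are integrable against $e^{2\sigma s}$. The two indicators differ only where $c|r-D|\le2\|z\|e^{\sigma(s+r)}$. For $r\in[n,n+1]$, both the measure of this set and the inner integral on it are at most $C\|z\|e^{\sigma(s+n)}$. Summing over $n$ and integrating over $s$ shows that the replacement costs $O(\|z\|^2)$.

Finally, let $h_c$ be the firing rate of the pulse. The efficacy equation gives
\[
|q^0(y,t)-Q_c(y-\xi)|\le\delta\int_0^\infty e^{-\delta s/\beta}|h-h_c|(y,t-s)\,ds .
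\]
The rates differ only when an edge of the pulse is within $\|z\|e^{\sigma s}$ of $y$. For $s\in[n,n+1]$, this occurs on a set of measure at most $C\|z\|e^{\sigma n}$, and we again sum over $n$.
\end{proof}

\subsection{Linear Stability and Response Coefficients}

The symbol of $L_c$ is $M(\lambda)=A-\widehat K(\lambda)$, where the hat denotes the Laplace transform. Put $\one=(1,1)^T$ and $\nn=(0,-\Delta'(c))^T$, so that $\partial_\xi\Pi=\one$ and $\partial_c\Pi=\nn-s\one$. Differentiating $\mc G(\Pi)=0$ by means of Lemma~\ref{lem:taylor} shows that $L_c$ annihilates both. Equivalently, $M(0)\one=0$ and $M'(0)\one+M(0)\nn=0$, or
\begin{equation}\label{jordan}
M(\lambda)(\one+\lambda\nn)=O(\lambda^2).
\end{equation}

\begin{lemma}\label{lem:evans}
For small $\delta$, the only zero of $\det M$ in $\operatorname{Re}\lambda\ge-\sigma_0$ is a double zero at $0$. In this half-plane, $M^{-1}$ is bounded outside any neighborhood of $0$, and $M_{12}(0)\ne0$. Define $\nu$ and $\mu$ by writing the first row of $M^{-1}$ as $\nu/\lambda^2+\mu/\lambda+O(1)$. They are $C^2$ in $c$ and satisfy Eq.~\eqref{coeffs}, and $\nu'$ is bounded by a power of $1/\delta$.
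\end{lemma}

\begin{proof}
Using $M(0)\one=0$ to eliminate $A$, we find
\begin{align*}
M_{11}&=\int_0^\infty\big[w(cs)a(s)(1-e^{-\lambda s})-g(D)w(cs+\Delta)k(s)\big]ds,\\
M_{12}&=g(D)\int_0^\infty w(cs+\Delta)k(s)e^{-\lambda s}ds,\qquad M_{21}=-\int_0^\infty w(cs-\Delta)a(s)e^{-\lambda s}ds,\\
M_{22}&=\int_0^\infty\big[w(cs-\Delta)a(s)-g(D)w(cs)k(s)(1-e^{-\lambda s})\big]ds .
\end{align*}
Substitute $w=w_s+\delta b$ and $a=k-\delta a_1$. Here $0\le a_1\le1$, $a_1=1+O(\delta)$ on $[D/2,D]$, and $a_1(s)\le e^{-(s-D)/\kappa}$ for $s>D$. The integrals containing $w_s(cs\pm\Delta)k(s)$ are exponentially small, while
\[
\int_0^\infty w_s(cs)k(s)(1-e^{-\lambda s})\,ds=\delta N(\lambda),\qquad N(\lambda)=\frac{\lambda}{2(1+\delta c)(1+\delta c+\kappa\lambda)} .
\]
All remaining terms are $O(\delta)$ throughout the half-plane. Hence
\[
\delta^{-1}M=N(\lambda)\operatorname{diag}(1,-g(D))+O(1).
\]
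Since $|N|\ge|\lambda|/(8+4\kappa|\lambda|)$, there is a fixed $\lambda_0$ such that, for small $\delta$, the matrix $\delta^{-1}M$ has a uniformly bounded inverse when $|\lambda|\ge\lambda_0$.

For bounded $\lambda$ we pass to the limit $\delta\to0$. The functions $k(s)$ and $w_s(cs)$ concentrate at $s=0$. Also $D\to2c$ and $b(\Delta)\to1/(8c)$. Because $\kappa\ll\ell$,
\[
\int_0^\infty w_s(cs-\Delta)a_1(s)e^{-\lambda s}ds\to\frac{e^{-2c\lambda}}{2c}.
\]
With $\zeta=2c\lambda$, we obtain, uniformly for bounded $\lambda$ and $c\in\mc C$,
\begin{equation}\label{limit}
\delta^{-1}M(\lambda)\to\frac1{8c}\begin{pmatrix}2\zeta-1&1\\4e^{-\zeta}-1&-2\zeta-3\end{pmatrix}.
\end{equation}
In particular, $M_{12}(0)\neq0$. The limiting determinant is $-E(\zeta)/(16c^2)$, where
\[
E(\zeta)=\zeta^2+\zeta-1+e^{-\zeta}=\zeta^2\Big[1+\int_0^1(1-s)e^{-\zeta s}ds\Big].
\]
For $\operatorname{Re}\zeta\ge-1$, the last integral has modulus at most $e-2<1$. By Rouch\'e's theorem, $\det M$ has exactly two zeros in the half-plane. By Eq.~\eqref{jordan}, both are at $0$.

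The first row of the inverse of the limit in Eq.~\eqref{limit} is $2c\,(2\zeta+3,\,1)/E(\zeta)$, and $E(\zeta)=\frac32\zeta^2(1-\zeta/9+\cdots)$. Cauchy's formula on $|\lambda|=\sigma_0/2$ now gives Eq.~\eqref{coeffs}. On this circle $M$ is $C^2$ in $c$. Indeed, the terms containing $w_s$ are elementary integrals that are smooth in $(c,\Delta)$, and those containing $b$ can be differentiated twice after writing out the convolution in $a$. Moreover, $\partial_cM$ is bounded by a power of $1/\delta$, since $w$, $w'$ and $k$ are. Cauchy's formula transfers these properties to $\nu$ and $\mu$.
\end{proof}

We next extract the two neutral modes. For a row vector function $\chi$, write $\langle\chi,z\rangle=\int_0^\infty\chi(s)z(s)\,ds$. Define
\[
\chi_c(s)=\nu\int_s^\infty K(r)\,dr,\qquad \psi_c(s)=\int_s^\infty\big[\mu K(r)-\chi_c(r)\big]dr .
\]
By dominated convergence, these are $C^1$ functions of $c$ with values in $L^1(e^{\sigma s}ds)$. They measure the change of speed and of position carried by a perturbation.

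\begin{lemma}\label{lem:linear}
There are matrix-valued measures $R_c$ on $[0,\infty)$, with $\int e^{\sigma s}|R_c|(ds)\le C$, such that every continuous function $z(t)$ with histories of finite norm satisfies
\begin{gather}
\frac d{dt}\langle\chi_c,z_t\rangle=\nu L_cz_t,\qquad \frac d{dt}\langle\psi_c,z_t\rangle=\langle\chi_c,z_t\rangle+\mu L_cz_t,\label{proj}\\
z(t)=\langle\psi_c,z_t\rangle\one+\langle\chi_c,z_t\rangle\nn+\int_{[0,\infty)}R_c(ds)\,L_cz_{t-s}.\label{rep}
\end{gather}
Moreover, $\langle\psi_c,\one\rangle=\langle\chi_c,\partial_c\Pi\rangle=1$ and $\langle\chi_c,\one\rangle=\langle\psi_c,\partial_c\Pi\rangle=0$.
\end{lemma}

\begin{proof}
Equation~\eqref{jordan} gives $-M_{11}/M_{12}=1-\lambda\Delta'+O(\lambda^2)$. By the first row of $MM^{-1}=\mathrm{Id}$, the second row of $M^{-1}$ is therefore $1-\lambda\Delta'$ times the first, up to terms regular at $0$. Thus
\begin{equation}\label{laurent}
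M^{-1}=\one\Big(\frac\nu{\lambda^2}+\frac\mu\lambda\Big)+\nn\frac\nu\lambda+\widehat R_c(\lambda),
\end{equation}
with $\widehat R_c$ holomorphic on $\operatorname{Re}\lambda\ge-\sigma_0$. For large $\lambda$, we have $\widehat R_c-A^{-1}=O(|\widehat K|+|\lambda|^{-1})$. Since $e^{\sigma_0s}K\in L^2$, this difference belongs to the Hardy space $H^2$ of the half-plane, uniformly in $c$. By the Paley--Wiener theorem, it is the transform of a function whose product with $e^{\sigma_0s}$ lies in $L^2$. As $\sigma<\sigma_0$, this gives the measure $R_c$ and its bound.

Multiply Eq.~\eqref{laurent} on the right by $M$. The first row shows that $(\nu/\lambda^2+\mu/\lambda)M$ is regular at $0$, so $\nu M(0)=0$ and $\nu M'(0)+\mu M(0)=0$. From these identities,
\[
\widehat\chi_c=\nu M/\lambda,\qquad \widehat\psi_c=(\nu/\lambda^2+\mu/\lambda)M,\qquad \chi_c(0)=\nu A,\qquad \psi_c(0)=\mu A .
\]
Differentiating the convolutions now gives Eq.~\eqref{proj}. The identity $\mathrm{Id}=\one\widehat\psi_c+\nn\widehat\chi_c+\widehat R_cM$ is the transform of an identity between measures that are integrable against $e^{\sigma s}$. Convolving it with $z$ gives Eq.~\eqref{rep}. The normalizations follow by applying Eq.~\eqref{rep} to $z=\one$ and $z=t\one+\nn$, since $\one$ and $\nn$ are independent.
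\end{proof}

\subsection{Nonlinear Pulse Response}

\begin{proof}[Proof of Theorem~\ref{thm:response}]
\emph{Step 1: reduction to the edges.} Suppose that, on a time interval starting at $0$, the solution stays within a small distance $\rho_0$ of the family of pulses, and let $\ep_0\le\rho_0$. By transversality, $u(\cdot,t)$ meets the threshold at exactly two points $Y(t)<X(t)$, near which $u_x$ is bounded away from zero. By Eq.~\eqref{model}, $u_t$ differs by $O(\rho_0)$ from its value $-cU_c'$ on the nearby pulse. Hence $X$ and $Y$ are Lipschitz and strictly increasing.

Extend $Z$ to $t<0$ by
\[
Z(t)=(\xi_0+c_0t,\ \xi_0-\Delta(c_0)+c_0t)^T+\max(1+t,0)\,z^0,
\]
where $z^0=O(d_0)$ makes $Z$ continuous. Define $q^0$ from this history, and put $\tilde J=u-\mc U[Z_t]$ for $t\ge0$. By Lemma~\ref{lem:taylor}, $\|\tilde J\|_{\Lip}$ and $\|q-q^0\|_\infty$ are $O(d_0)$ at $t=0$. Since $q$ and $q^0$ solve the same linear equation, $|q-q^0|\le Cd_0e^{-\delta t/\beta}$. Also $\kappa\partial_t\tilde J+\tilde J=I+w*((q-q^0)h)$, so
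\begin{equation}\label{Jerr}
\|\tilde J-J\|_{\Lip}\le Cd_0e^{-\alpha t},\qquad \|J\|_{\Lip}\le Cm(t).
\end{equation}
Set $j(t)=-\mc G(Z_t)$. For $t\ge0$, the threshold conditions say that $j=(\tilde J(X,t),\tilde J(Y,t))^T$. Put $m(t)=d_0$ for $t<0$. Then $|j|\le Cm$ at all times, and $e^{-\alpha s}m(t-s)\le m(t)$ for $s\ge0$.

\emph{Step 2: position and speed.} For $t\le-1$, take $(\xi,c)=(\xi_0+c_0t,c_0)$. Continue these functions by imposing
\begin{equation}\label{orth}
\langle\chi_c,Z_t-\Pi(\xi,c)\rangle=\langle\psi_c,Z_t-\Pi(\xi,c)\rangle=0,
\end{equation}
and let $d(t)=\|Z_t-\Pi(\xi(t),c(t))\|$. By Lemma~\ref{lem:linear}, the two expressions in Eq.~\eqref{orth} are $C^1$ in $(t,\xi,c)$, and their Jacobian in $(c,\xi)$ is $-\mathrm{Id}+O(d)$. The implicit function theorem applies while $c$ is interior to $\mc C$ and $d\le\rho$, for a small constant $\rho$. We work on such an interval and take $2\ep_0\le\rho$, so that $m\le\rho$.

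Fix $t$, and compare the whole past with the pulse selected at time $t$. That is, define $z$ by
\[
z_{t'}=Z_{t'}-\Pi\big(\xi(t)+c(t)(t'-t),\,c(t)\big).
\]
By Lemma~\ref{lem:taylor},
\begin{equation}\label{forcing}
f(t'):=L_{c(t)}z_{t'}=j(t')+O(\|z_{t'}\|^2).
\end{equation}
Differentiating Eq.~\eqref{orth} and using Eq.~\eqref{proj} gives $(1+O(d))c'=\nu f(t)$ and $\xi'=c+\mu f(t)+O(d)c'$. Therefore
\begin{equation}\label{mod}
c'=\nu j+O(d^2+dm),\qquad \xi'=c+\mu j+O(d^2+dm).
\end{equation}

\emph{Step 3: decay of the remainder.} Both projections of $z_{t'}$ vanish at $t'=t$. Integrating Eq.~\eqref{proj} backward bounds them at time $t-s$ by $Ce^{\sigma s}\|f_t\|$. Equation~\eqref{rep} then gives
\[
d(t)=\|z_t\|\le C\|f_t\| .
\]
Let $d_*(t)=m(t)+\sup_{s\ge0}e^{-\alpha s}d(t-s)$. By Eq.~\eqref{mod}, $|c'|+|\xi'-c|\le C(m+d)$. Comparing the pulses selected at times $t-s$ and $t$, we get
\[
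\|z_{t-s}\|\le C(1+s)^2\sup_{[t-s,t]}(m+d)\le C(1+s)^2\min\big(\rho,\ e^{\alpha s}d_*(t)\big).
\]
Since $\alpha<\sigma$, it follows that $e^{-\sigma s}\|z_{t-s}\|^2\le C\rho\,d_*(t)$. Equation~\eqref{forcing} now yields
\[
d(t)\le Cm(t)+C\rho\,d_*(t).
\]
Apply this at every earlier time and take the weighted supremum. We obtain $d_*\le Cm+C\rho\,d_*$, with $C$ independent of $\rho$ and of the length of the time interval. Choosing $\rho$ small gives $d\le Cm$.

\emph{Step 4: conclusion.} Lemma~\ref{lem:taylor} and Step 1 give $\operatorname{dist}_t(\xi,c)\le Cm$. For small $\ep_0$, these bounds imply $d\le\rho/2$ and $\operatorname{dist}_t(\xi,c)\le\rho_0/2$. By continuity, the assumptions of Steps 1 and 2 therefore persist until $c$ reaches an endpoint of $\mc C$. By Eq.~\eqref{Jerr},
\[
j=\big(J(\xi,t),\,J(\xi-\Delta(c),t)\big)^T+O(m^2+d_0e^{-\alpha t}),
\]
so Eq.~\eqref{mod} becomes Eq.~\eqref{newton}. If $I=0$, then $|c'|+|\xi'-c|\le Cd_0e^{-\alpha t}$. The speed never reaches an endpoint, and integration gives $c_\infty$ and $\xi_\infty$. The last assertion follows because the pulses depend on $(\xi,c)$ in a Lipschitz manner, by Lemma~\ref{lem:taylor}.
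\end{proof}

\section{Entrainment to Apparently Moving Stimuli}\label{sec:flash}

We now consider an object that follows a path $x^*(t)$ with speed $v(t)=dx^*/dt$, and is seen only in stationary flashes of duration $\Ton$ and period $T\ge\Ton$:
\begin{equation}\label{flash}
I(x,t)=\ep\sum_{n\ge0}\varphi\big(x-x^*(nT)\big)\,1_{\{|t-nT|<\Ton/2\}} .
\end{equation}
The pulse no longer slows down on its own, so the stimulus must be able to slow it as well as speed it up. We use a light--dark edge, which excites behind the object and inhibits ahead of it. Specifically, $\varphi$ is smooth, odd, supported in $[-\omega,\omega]$ and negative on $(0,\omega)$, where
\begin{equation}\label{size}
c_+\Ton/2<\omega<c_-^2 .
\end{equation}
The first inequality makes a flash wider than the distance the pulse travels during it. The second makes a flash narrower than the pulse. The hop between flashes is unrestricted and may be many pulse widths.

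\begin{theorem}\label{thm:flash}
Fix $\beta$, $\mc C$ and $\mc C_0$ as above, and $\Ton$ and $\varphi$ satisfying Eq.~\eqref{size}. Take the kernel of Theorem~\ref{thm:exist} with $\delta$ sufficiently small. There is an offset $\eta_*(v)$, tending uniformly to $0$ as $\delta\to0$, and for each $T\ge\Ton$ there are constants $r_0,\alpha_1,C,\ep_1>0$, such that the following holds for $0<\ep\le\ep_1$. Let $x^*\in C^2$ satisfy $v(t)\in\mc C_0$ and $|v'(t)|\le\ep^2$ for all $t$. Suppose that
\[
\operatorname{dist}_0(\xi_0,c_0)\le\ep,\qquad |\xi_0-x^*(0)-\eta_*(v(0))|\le r_0,\qquad |c_0-v(0)|\le r_0\sqrt\ep .
\]
Then, for all $t\ge0$, every solution driven by Eq.~\eqref{flash} satisfies $\operatorname{dist}_t(\xi(t),c(t))\le C\ep$, where
\begin{equation}\label{track}
|\xi(t)-x^*(t)-\eta_*(v(t))|+\frac{|c(t)-v(t)|}{\sqrt\ep}\le C\big(\sqrt\ep+e^{-\alpha_1\ep t}\big).
\end{equation}
If the input is switched off at any time $t_0$, the solution converges exponentially to a traveling pulse whose speed satisfies
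\[
|c_\infty-v(t_0)|\le C\big(\ep+\sqrt\ep\,e^{-\alpha_1\ep t_0}\big).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: equations for the lag.} Apply Theorem~\ref{thm:response} with a slightly larger interval $\mc C_0$, noting that $m\le C\ep$. Let $a_{\rm on}=k*1_{(-\Ton/2,\Ton/2)}$, and define
\[
\mc J(\eta,t,v)=\sum_{n\in\mathbb Z}\varphi\big(\eta+v(t-nT)\big)a_{\rm on}(t-nT).
\]
This function is smooth in $(\eta,v)$, and continuous and $T$-periodic in $t$. We have $x^*(t)-x^*(nT)=v(t)(t-nT)+O(\ep^2(t-nT)^2)$, and $a_{\rm on}$ decays exponentially. Hence
\[
J(x^*(t)+\eta,t)=\ep\mc J(\eta,t,v(t))+O(\ep^3+\ep e^{-\alpha t}).
\]
Put $\eta=\xi-x^*$ and $e=c-v$. Let $f(\eta,c,t,v)$ and $p(\eta,c,t,v)$ be the products of $\nu(c)$ and $\mu(c)$, respectively, with the vector $(\mc J(\eta,t,v),\mc J(\eta-\Delta(c),t,v))^T$. Writing $\mc R$ for any term of size $O(\ep^2+\ep e^{-\alpha t})$, we obtain from Eq.~\eqref{newton}
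\begin{equation}\label{lag}
\eta'=e+\ep p+\mc R,\qquad e'=\ep f+\mc R .
\end{equation}
Let $f_0$, $f_1$ and $p_0$ be the values of $f$, $\partial_cf$ and $p$ at $c=v$. With a bar denoting the mean over one period in $t$, define the restoring force and the damping by
\[
F(\eta,v)=\bar f_0,\qquad \Gamma(\eta,v)=-\bar f_1-\partial_\eta\bar p_0 .
\]

\emph{Step 2: signs of the force and damping.} The function $T\bar{\mc J}(\eta,v)=\int\varphi(\eta+vs)a_{\rm on}(s)\,ds$ does not depend on $T$. As $\delta\to0$, it converges with its $\eta$-derivative, uniformly, to
\[
B(\eta,v)=\int_{-\Ton/2}^{\Ton/2}\varphi(\eta+vs)\,ds .
\]
By the assumptions on $\varphi$, $B(0,v)=0$ and $\partial_\eta B(0,v)=2\varphi(v\Ton/2)/v<0$.

Let $\eta_1=(\omega-c_+\Ton/2)/2$ and $|\eta|\le\eta_1$. For small $\delta$ we have $\Delta(v)>2\omega$, so $\varphi(\eta-\Delta(v)+vs)$ vanishes unless $s>\Ton/2+\eta_1/c_+$. For such $s$, $a_{\rm on}(s)\le e^{-\eta_1/(c_+\kappa)}$. Thus $T\bar{\mc J}(\eta-\Delta(v),v)$ and its $\eta$-derivative are exponentially small in $1/\delta$.

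By Eq.~\eqref{coeffs}, $\delta TF\to B/v$ together with its $\eta$-derivative. Hence $F$ has a zero $\eta_*(v)\to0$, which is $C^1$ in $v$ and independent of $T$, and at which $\partial_\eta F<0$. The equation $F=0$ shows that $T\bar{\mc J}(\eta_*,v)$ is exponentially small as well. Since $\nu'$ grows at most like a power of $1/\delta$, we get $T\bar f_1(\eta_*,v)\to0$. Therefore
\[
\delta T\,\Gamma(\eta_*(v),v)\to-\tfrac{14}9\,\partial_\eta B(0,v)>0 .
\]
Now fix $\delta$ small, and then fix $T$. There are $k_0,r_1>0$ such that
\begin{equation}\label{signs}
xF(\eta_*+x,v)\le-k_0x^2,\qquad \Gamma(\eta_*+x,v)\ge2k_0\qquad(|x|\le r_1,\ v\in\mc C_0).
\end{equation}

\emph{Step 3: averaging.} For a periodic function $G$, let $G^\sharp$ be the mean-zero primitive in $t$ of $G-\bar G$. We work where $|e|\le\sqrt\ep$, so that $\ep f=\ep f_0+\ep ef_1+O(\ep^2)$ and $\ep p=\ep p_0+O(\ep|e|)$. Set
\[
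\tilde\eta=\eta-\ep(p_0+f_0^\sharp)^\sharp,\qquad \tilde e=e-\ep f_0^\sharp+\ep\bar p_0 .
\]
Differentiating and using Eq.~\eqref{lag} gives
\[
\tilde\eta'=\tilde e+O(\ep|\tilde e|)+\mc R,\qquad \tilde e'=\ep F(\tilde\eta,v)+\ep G\tilde e+\mc R,
\]
where $G=f_1-\partial_\eta f_0^\sharp+\partial_\eta\bar p_0$ has mean $-\Gamma$. Finally, put $x=\tilde\eta-\eta_*(v)$ and $y=(1-\ep G^\sharp)\tilde e$. All the coefficients are $C^1$ in $(\eta,v)$ and $|v'|\le\ep^2$, so
\[
x'=y+O(\ep|y|)+\mc R,\qquad y'=\ep F-\ep\Gamma y+\mc R,
\]
with $F$ and $\Gamma$ evaluated at $(\eta_*+x,v)$. The lag thus behaves as a weakly damped oscillator.

\emph{Step 4: trapping.} On the region $|x|\le r_1$, $|y|\le\sqrt\ep/2$, consider
\[
\mc E=\frac{y^2}{2\ep}-\int_0^xF(\eta_*+s,v)\,ds+k_0xy .
\]
For small $\ep$, this is bounded above and below by positive multiples of $x^2+y^2/\ep$. Its derivative is
\[
\mc E'=-(\Gamma-k_0)y^2+k_0\ep xF+O\big(\ep|xy|+\ep y^2+(\ep^2+\ep e^{-\alpha t})(1+|y|/\ep)\big).
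\]
By Eq.~\eqref{signs}, the first two terms sum to at most $-k_0y^2-k_0^2\ep x^2$. They absorb the errors $\ep y^2$ and $\ep|xy|\le\sqrt\ep\,(\ep x^2+y^2)$. They also absorb $\ep|y|$, at the cost of a term $O(\ep^2)$. For some $\alpha_1>0$, we conclude that
\[
\mc E'\le-2\alpha_1\ep\,\mc E+C\ep^2+C\sqrt\ep\,e^{-\alpha t},
\]
and so
\[
\mc E(t)\le\big(\mc E(0)+C\sqrt\ep\big)e^{-2\alpha_1\ep t}+C\ep .
\]
Since $\mc E(0)\le C(r_0^2+\ep)$, the trajectory never reaches the boundary of the region if $r_0$ and $\ep_1$ are small. In particular, $c(t)$ stays in the interior of $\mc C$, and Theorem~\ref{thm:response} applies for all time. Undoing the changes of variables gives Eq.~\eqref{track}.

If the input stops at $t_0$, then $m(t)\le C\ep e^{-\alpha(t-t_0)}$ afterward. Integrating Eq.~\eqref{newton} gives exponential convergence to a pulse with $|c_\infty-c(t_0)|\le C\ep$. Combining this with Eq.~\eqref{track} completes the proof.
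\end{proof}

\section{Discussion}

We have shown that a neural field with slow synaptic depression and a tuned long-range tail can store velocity in the shape of a traveling pulse. In the original units of Eq.~\eqref{original}, the leading-order relations are
\[
w(x)-\tfrac12e^{-|x|}\approx\Big(\frac{\beta}{32\tau_q|x|}\Big)^{1/2},\qquad \Delta\approx\frac{2\tau_q}\beta c^2,\qquad \frac{\tau_q}{\beta}\,c\frac{dc}{dt}\approx J_{\rm front}+\frac13J_{\rm back},
\]
where the first holds at distances comparable to the pulse widths. The second relation says that the stored speed can be read from a single snapshot of activity. The third says that a brief input produces a lasting change of speed, and hence a displacement that grows linearly in time. A stable wave with an isolated speed is displaced only by a bounded amount, so a single perturbation could distinguish the two mechanisms. Input at the trailing edge also matters here, with one third of the weight of input at the leading edge, whereas \citet{SHAW2023} found it negligible for the exponential kernel.

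Velocity storage changes what a flashing stimulus has to do. When there is a natural speed, the flashes must continually make up the difference between that speed and the object's, and weak flashes can do so only in a narrow band. In our network they need only correct errors. Their amplitude enters Theorem~\ref{thm:flash} through the permitted initial mismatch and acceleration, while the range of speeds that can be represented does not shrink as $\ep\to0$.

As with other line attractors, exact storage requires tuning. Small tuning errors degrade the memory gradually. A change of size $\ep$ in the threshold, or in the kernel in the $W^{1,1}$ norm, can be treated as an input with $\|I\|_{\Lip}\le\ep$. By Theorem~\ref{thm:response}, the pulse then keeps its form while its speed drifts through $\mc C$ at a rate $O(\ep)$.

Our results have further limits. They are local to the family of pulses, and we have not proved that flashes can capture a pulse whose speed is far from the object's. We have not quantified how slow depression must be, and our regime does not include the parameter values simulated by \citet{SHAW2023}. The analysis also uses the Heaviside firing rate and a single spatial dimension. It would be of interest to know whether smooth firing rates admit the same tuning, whether a plasticity rule driven by tracking errors could learn it, and whether a planar field can store direction together with speed.

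\end{document}
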